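# Replacing the Worst Case by a Single Network: Capital Multipliers in Partially Observed Financial Networks

Claude

*Autonomous unpublished manuscript*

In the robust Eisenberg–Noe framework of Ahn, Chen, and Kim, a shock counts as fatal if it brings down a target bank in some network that agrees with the disclosed exposures and with each bank's total interbank liabilities. Different shocks may call on different networks. We ask how much capital this freedom is worth. When the bilateral data come from banks that report all their exposures, we construct one admissible network in which every such shock is fatal once the net worth of all banks is halved. The network does not depend on the shock distribution. The factor 2 holds for any number of banks, targets, and reporting banks, and it is optimal even for one target and independent shocks. If each remaining bank also discloses up to $d$ of its liabilities, the optimal factor is $d+2$. If only the existence of links is known and the minimum link size is negligible, the factor is $O(\sqrt{n\log n})$ for $n$ banks, and it can reach $\sqrt{n/2}$ for infinitely many $n$.

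*Key words*: Financial network; Robust optimization; Information uncertainty; Capital requirement

## 1. Introduction

A supervisor who runs a contagion stress test rarely knows the whole interbank network. One response is to reconstruct or sample the missing entries (Upper and Worms 2004, Gandy and Veraart 2017). Another is to take the worst case. Ahn et al. (2023) develop the second approach for the model of Eisenberg and Noe (2001), with the bankruptcy costs of Glasserman and Young (2015). For each simulated shock, they solve a mixed-integer program to decide whether some admissible network makes a target bank default.

The resulting worst-case default probability lets the network change with the shock. An actual network is in place before the shock arrives, so a bank could object that it is being held to a standard that no single network justifies. In their Remark 2 and Appendix A, Ahn et al. consider maximizing the default probability over one fixed network. They set this problem aside as intractable after a numerical comparison, and give no bound on how far apart the two standards can be.

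Other work on extreme networks does not settle the matter. Acemoglu et al. (2015) show that the ranking of networks by fragility depends on the size of the shock. Feinstein et al. (2018) study worst-case perturbations of a liability matrix at given asset values, and Amini and Feinstein (2023) optimize the network to reduce risk. Calafiore et al. (2025, 2026) find the worst shock for a known network. We have found no result on how well one admissible network can represent the worst case for all shocks at once.

We measure this by the *capital multiplier*. It is the smallest $K$ for which some admissible network has the following property: whenever the targets survive a shock in that network with every bank's net worth divided by $K$, they survive it at full net worth in every admissible network. Our results are the following.

1. **A sharp factor of 2 for reporting banks.** If some banks report all their exposures and the others report only total interbank liabilities, the multiplier is at most 2 (Theorem 1). The bound is achieved by a network whose undisclosed part is a star, found by linear programming. Below 2 the comparison can fail completely. With one target and independent shocks, the worst-case default probability can be close to one while every fixed network has default probability close to zero at the reduced net worth (Theorem 3).
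2. **A sharp factor of $d+2$ for partial disclosure.** If each nonreporting bank also discloses at most $d$ liabilities, as under a large-exposure rule, the best general bound is $d+2$ (Theorems 2 and 3).
3. **A square-root law for link information.** If only the existence of links is known and the minimum link size is negligible, the multiplier is $O(\sqrt{n\log n})$ and can be as large as $\sqrt{n/2}$ (Theorems 4 and 5). A factor of order $\sqrt{\log n}$ separates these bounds.

Ahn et al. recommend collecting either the target banks' information or, in sparse networks, link information. Our results separate the two. Under the former, the worst case is always within a constant factor of an admissible network. Under the latter, it need not be.

Comparing a constrained decision maker with a stronger one by rescaling a resource is an established idea (Kalyanasundaram and Pruhs 2000, Roughgarden and Tardos 2002). Gaps between static and adjustable solutions are also studied in robust optimization (Bertsimas et al. 2015), for optimal values rather than default regions. The closest precedent for our third result is the universal set cover problem of Jia et al. (2005), which has bounds of the same two orders. We adapt their harmonic-sum estimate and their finite-plane example.

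Set cover corresponds to a network with two tiers, whereas we must handle directed chains of any length along which losses are attenuated. For this we use a charging argument in the spirit of Khuller et al. (1995). The polylogarithmic bounds for universal Steiner trees (Busch et al. 2023) concern undirected, edge-weighted graphs and do not apply here.

Section 2 states the problem, and Section 3 gives it a dual form. Section 4 contains the main bounds. Section 5 draws consequences for risk capital and tail probabilities, Section 6 treats an example with German banks, and Section 7 lists open questions. The proofs are collected in the supplement.

## 2. Problem Formulation

Vector inequalities, the maximum $\mathbf u\vee\mathbf v$, and the positive part $\mathbf u^+$ are taken entrywise. We write $\mathbf e^j$ for the $j$-th unit vector and $\mathbf A_{\mathcal I}$ for the principal submatrix on $\mathcal I$. A maximum over an empty set is zero.

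### 2.1. The Model and the Available Information

There are $n$ banks with net worth $\mathbf w>\mathbf 0$, and a nonempty set $\mathcal T$ of targets. Bank $j$ owes a fraction $a_{jk}$ of its liabilities to bank $k$, with $a_{jj}=0$ and $\sum_k a_{jk}=\beta_j$. Let $\theta=1+\eta$, where $\eta\ge0$ is the bankruptcy cost rate, and assume $\theta\beta_j<1$ for all $j$. After a shock $\mathbf x\ge\mathbf 0$, the payment shortfalls solve

$$\mathbf s=\theta\,(\mathbf x-\mathbf w+\mathbf A^\top\mathbf s)^+. \tag{1}$$

The right-hand side is an $\ell_1$-contraction in $\mathbf s$, so the solution is unique. Bank $i$ defaults if $s_i>0$.

Under Assumption 1 of Ahn et al. (2023), equation (1) is their clearing equation; see their (EC.8). We take (1) as the model for all $\mathbf x\ge\mathbf 0$ and $\mathbf w>\mathbf 0$. Our upper bounds then apply in particular to shocks bounded by external assets, and the examples in Theorems 3 and 5 respect such bounds.

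The information about bank $j$ consists of $\beta_j$, a set $\mathcal N_j\not\ni j$ of *undisclosed creditors*, and numbers $l_{jk}\ge0$. The number $l_{jk}$ is the exact value of $a_{jk}$ when $k\notin\mathcal N_j$, and a lower bound otherwise. The *remainder* $\tilde\beta_j=\beta_j-\sum_k l_{jk}$ is nonnegative, and is zero if $\mathcal N_j=\emptyset$. With $\mathbf L=(l_{jk})$, the admissible networks form the set

$$\mathcal A=\Big\{\mathbf A\ge\mathbf L\ \Big|\ \textstyle\sum_k a_{jk}=\beta_j\text{ for all }j,\quad a_{jk}=l_{jk}\text{ for all }k\notin\mathcal N_j\Big\}. \tag{2}$$

This is the uncertainty set (8) of Ahn et al. As in their work, $\mathbf w$ stays fixed while $\mathbf A$ varies.

### 2.2. The Main Problem

Let $\mathsf D_{\mathbf A}(\mathbf w)$ be the set of shocks under which some target defaults in network $\mathbf A$, and let $\mathsf D_{\mathcal A}(\mathbf w)=\bigcup_{\mathbf A\in\mathcal A}\mathsf D_{\mathbf A}(\mathbf w)$. For a random shock $\mathbf X$, the worst-case default probability is $\mathsf P(\mathbf X\in\mathsf D_{\mathcal A}(\mathbf w))$. It need not be the default probability of any network.

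**Example 1.** Let $\mathcal T=\{4\}$, $\eta=0$, and $\mathbf w=(1,4,4,1)^\top$. The only interbank liabilities are $a_{24}=a_{34}=1/2$, $a_{12}=\phi/2$, and $a_{13}=(1-\phi)/2$, where $\phi\in[0,1]$ is unknown. The shock $(7,4,0,0)^\top$ brings down bank 4 exactly when $\phi>2/3$. The shock $(7,0,4,0)^\top$ does so exactly when $\phi<1/3$. If each has probability $1/2$, the worst-case default probability is one, but no network gives more than $1/2$.

We define the capital multiplier of a network, and of the information set, by

$$\kappa(\mathbf A)=\inf\{K\ge1\mid \mathsf D_{\mathcal A}(\mathbf w)\subset\mathsf D_{\mathbf A}(\mathbf w/K)\},\qquad \kappa^*=\inf_{\mathbf A\in\mathcal A}\kappa(\mathbf A). \tag{3}$$

Section 3 shows that the inclusion in (3) holds for every finite $K\ge\kappa(\mathbf A)$. For such $K$ and every shock distribution,

$$\mathsf P\big(\mathbf X\in\mathsf D_{\mathbf A}(\mathbf w)\big)\le\mathsf P\big(\mathbf X\in\mathsf D_{\mathcal A}(\mathbf w)\big)\le\mathsf P\big(\mathbf X\in\mathsf D_{\mathbf A}(\mathbf w/K)\big). \tag{4}$$

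Since (1) is homogeneous, dividing net worth by $K$ produces the same defaults as multiplying the shock by $K$. Our problem is to determine how large $\kappa^*$ can be under each kind of information.

## 3. Default Certificates

For $\mathbf A\in\mathcal A$, define the convex cone

$$\mathsf U_{\mathbf A}=\{\mathbf u\ge\mathbf 0\mid u_j\le\theta(\mathbf A\mathbf u)_j\text{ for all }j\notin\mathcal T\}.$$

We call its elements *certificates*, and we call $\mathbf w^\top\mathbf u$ the *cost* of $\mathbf u$. The next lemma is a homogeneous form of Lemma 1 of Ahn et al. that treats all targets together.

**Lemma 1.** *A shock $\mathbf x$ lies in $\mathsf D_{\mathbf A}(\mathbf w)$ if and only if $\mathbf u^\top\mathbf x>\mathbf u^\top\mathbf w$ for some $\mathbf u\in\mathsf U_{\mathbf A}$.*

The rows in (2) can be chosen separately, so

$$\mathsf U:=\bigcup_{\mathbf A\in\mathcal A}\mathsf U_{\mathbf A}=\Big\{\mathbf u\ge\mathbf 0\ \Big|\ u_j\le\theta\Big((\mathbf L\mathbf u)_j+\tilde\beta_j\max_{k\in\mathcal N_j}u_k\Big)\text{ for all }j\notin\mathcal T\Big\}. \tag{5}$$

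Say that $\mathbf A$ is *aligned* with $\mathbf u$ if every bank $j\notin\mathcal T$ with $\tilde\beta_j>0$ places its whole remainder on a maximizer of $\mathbf u$ over $\mathcal N_j$. In that case $\mathbf u\in\mathsf U$ implies $\mathbf u\in\mathsf U_{\mathbf A}$. The closed cone $\mathsf U$ need not be convex. However, both $\mathsf U$ and $\mathsf U_{\mathbf A}$ are closed under $\vee$, because the right-hand sides of their constraints are nondecreasing in $\mathbf u$.

Define the severity of a shock by

$$\rho_{\mathbf A}(\mathbf x)=\max\{\mathbf u^\top\mathbf x\mid\mathbf u\in\mathsf U_{\mathbf A},\ \mathbf w^\top\mathbf u\le1\},$$

and define $\bar\rho(\mathbf x)$ in the same way with $\mathsf U$. By Lemma 1, $\mathsf D_{\mathbf A}(\mathbf w/K)=\{\rho_{\mathbf A}>1/K\}$ and $\mathsf D_{\mathcal A}(\mathbf w)=\{\bar\rho>1\}$. Both functions are positively homogeneous, so the inclusion in (3) is equivalent to $\bar\rho\le K\rho_{\mathbf A}$ on $\mathbb R^n_+$.

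**Lemma 2.** *We have $\kappa(\mathbf A)\le K$ if and only if, for each $\mathbf u\in\mathsf U$, there is $\mathbf v\in\mathsf U_{\mathbf A}$ with $\mathbf v\ge\mathbf u$ and $\mathbf w^\top\mathbf v\le K\,\mathbf w^\top\mathbf u$.*

We call $\bar u_j=\bar\rho(\mathbf e^j)$ the *potency* of bank $j$. A shock to bank $j$ alone is fatal in the worst case exactly when it exceeds $1/\bar u_j$. By definition,

$$\mathbf u\le\bar{\mathbf u}\quad\text{for every }\mathbf u\in\mathsf U\text{ of cost at most one}. \tag{6}$$

Potencies involve only shocks to single banks. The following lemma uses them to control all shocks.

**Lemma 3.** *Let $\mathbf A\in\mathcal A$ and $\mathbf g\in\mathsf U_{\mathbf A}$. Suppose that each $j\notin\mathcal T$ with $\tilde\beta_j>0$ satisfies at least one of the following:*

*(i) $g_j\ge\bar u_j$;*

*(ii) $\mathbf A$ places the whole remainder of $j$ on a bank $h$ with $g_h\ge\max_{k\in\mathcal N_j}\bar u_k$.*

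*Then $\kappa(\mathbf A)\le1+\mathbf w^\top\mathbf g$.*

## 4. Bounds on the Capital Multiplier

### 4.1. Main Result

Suppose that the banks outside a set $\mathcal R$, with $|\mathcal R|\ge2$, report all their interbank assets and liabilities. Then

$$\mathcal N_j=\mathcal R\setminus\{j\}\ \text{ for }j\in\mathcal R,\qquad\mathcal N_j=\emptyset\ \text{ for }j\notin\mathcal R. \tag{7}$$

This covers the cases that Ahn et al. call individual bank's, multiple banks', target banks', and aggregate information. The targets may or may not report.

For distinct $p,q\in\mathcal R$, let $\mathbf A^{pq}\in\mathcal A$ be the *star* in which $p$ owes its remainder to $q$ and every other bank in $\mathcal R$ owes its remainder to $p$.

**Theorem 1.** *Assume (7), and let $(p,q)$ maximize $\rho_{\mathbf A^{pq}}(\mathbf e^p)$ over distinct $p,q\in\mathcal R$. Then $\kappa(\mathbf A^{pq})\le2$, that is,*

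$$\mathsf D_{\mathbf A^{pq}}(\mathbf w)\subset\mathsf D_{\mathcal A}(\mathbf w)\subset\mathsf D_{\mathbf A^{pq}}(\mathbf w/2).$$

The rule selects the star whose center needs the smallest shock to bring down a target. It requires $|\mathcal R|(|\mathcal R|-1)$ linear programs, solved once and without reference to the shock distribution. After that, two ordinary clearing computations per sample estimate the two bounds in (4).

The factor 2 has a simple explanation. A fatal shock exhausts one unit of weighted capital along the routes that its own worst network provides. The star sends the undisclosed losses to its center instead. No nonreporting bank is more potent than the center, so this detour puts at most one more unit of capital in the way. All diverted losses share that unit, however many banks they come from.

### 4.2. Other Kinds of Network Information

**Partial disclosure.** Suppose that each nonreporting bank also discloses at most $d$ of its liabilities within $\mathcal R$:

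$$\mathcal N_j\subset\mathcal R\setminus\{j\}\ \text{ and }\ |\mathcal N_j|\ge|\mathcal R|-1-d\ \text{ for }j\in\mathcal R,\qquad\mathcal N_j=\emptyset\ \text{ for }j\notin\mathcal R. \tag{8}$$

The large exposures' information of Ahn et al. has this form when no bank is the debtor in more than $d$ large exposures. One center may no longer be available to every bank, so we use several.

**Theorem 2.** *Let $\mathcal H$ be a set of banks. Suppose that, for each $j\notin\mathcal H\cup\mathcal T$ with $\tilde\beta_j>0$, some most potent bank of $\mathcal N_j$ lies in $\mathcal H$. Then some $\mathbf A\in\mathcal A$ has $\kappa(\mathbf A)\le|\mathcal H|+1$. In particular:*

*(a) under (8), $\kappa^*\le d+2$;*

*(b) if $\mathcal N_j\subset\mathcal C$ for all $j$ outside a core $\mathcal C$, then $\kappa^*\le|\mathcal C|+1$;*

*(c) for every set of the form (2), $\kappa^*\le n$.*

The constants 2 and $d+2$ cannot be improved.

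**Theorem 3.** *The following hold for systems with $\eta=0$ and a single target, which is the only bank outside $\mathcal R$.*

*(a) For every $K\in[1,2)$ and $\varepsilon\in(0,1)$, there are a system satisfying (7) and a bounded shock $\mathbf X$ with independent components such that*

$$\mathsf P\big(\mathbf X\in\mathsf D_{\mathcal A}(\mathbf w)\big)\ge1-\varepsilon,\qquad\sup_{\mathbf A\in\mathcal A}\mathsf P\big(\mathbf X\in\mathsf D_{\mathbf A}(\mathbf w/K)\big)\le\varepsilon.$$

*(b) For every integer $d\ge0$, the supremum of $\kappa^*$ over systems satisfying (8) is $d+2$.*

Taking $K=1$ in (a) shows why we compare capital levels. At equal capital, the ratio of the two default probabilities has no universal bound.

**Link information.** Here $\mathcal N_j$ is the set of banks to which $j$ is known to owe something. We have $l_{jk}=\epsilon$ for $k\in\mathcal N_j$ and $l_{jk}=0$ otherwise, where $\epsilon\ge0$ is a minimum link size.

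**Theorem 4.** *Under link information, suppose that $\epsilon|\mathcal N_j|\le\xi\beta_j$ for all $j$, where $0\le\xi<1$. Then some $\mathbf A\in\mathcal A$ has*

$$\kappa(\mathbf A)\le4(1-\xi)^{-n}\sqrt{n(1+\ln n)}.$$

*In particular, $\kappa^*\le8\sqrt{n(1+\ln n)}$ if $\xi\le1/(2n)$.*

The network in the proof combines two rules. Some banks pool their losses along shared routes, which is effective against widely spread shocks. The others send losses to their most potent creditor, which is effective against concentrated shocks. A chain of debtors may alternate between the two rules, and the main step is to choose the boundary between them so that few chains cross it. We do not claim that this network can be found in polynomial time.

**Theorem 5.** *Let $r$ be a prime power and $n=2(r^2+r+1)+1$. There are an $n$-bank system with one target and link information, and a bounded shock $\mathbf X$ with dependent components, such that for all sufficiently small $\epsilon\ge0$ and all $1\le K<\sqrt{n/2}$,*

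$$\mathsf P\big(\mathbf X\in\mathsf D_{\mathcal A}(\mathbf w)\big)=1,\qquad\sup_{\mathbf A\in\mathcal A}\mathsf P\big(\mathbf X\in\mathsf D_{\mathbf A}(\mathbf w/K)\big)\le\frac{K}{\sqrt{n/2}}.$$

*Hence $\kappa^*\ge\sqrt{n/2}$.*

**Remark 1.** It matters that (2) constrains each row separately. Suppose instead that all row sums *and all column sums* are known to equal $\beta\in(0,1)$, with $\eta=0$, $\mathbf w=\mathbf 1$, and $\mathcal T=\{1\}$. For $j\ne1$, a ring in which $j$ owes bank 1 shows that $\bar\rho(\mathbf e^j)\ge\beta/(1+\beta)$.

For a fixed $\mathbf A$, let $\mathbf v\in\mathsf U_{\mathbf A}$ be the entrywise maximum of optimal certificates for $\rho_{\mathbf A}(\mathbf e^j)$, $j\neq1$. Then $v_1\le1$, and summing the constraints gives $\sum_{j\ne1}v_j\le\beta\sum_jv_j$. Thus $\sum_{j\ne1}\rho_{\mathbf A}(\mathbf e^j)\le\beta/(1-\beta)$, and so $\kappa(\mathbf A)\ge(n-1)(1-\beta)/(1+\beta)$. Theorem 1 therefore does not extend to uncertainty sets that also fix total interbank assets.

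## 5. Risk Capital and Tail Probabilities

Fix a confidence level $\alpha\in(0,1)$. The total net worth required by the worst-case standard, and by the standard that tests each network separately, are

$$\nu^{\rm wc}=\inf\big\{\mathbf 1^\top\mathbf w'\ \big|\ \mathbf w'\ge\mathbf w,\ \mathsf P(\mathbf X\in\mathsf D_{\mathcal A}(\mathbf w'))\le1-\alpha\big\},$$

$$\nu^{\rm fix}=\inf\big\{\mathbf 1^\top\mathbf w'\ \big|\ \mathbf w'\ge\mathbf w,\ \mathsf P(\mathbf X\in\mathsf D_{\mathbf A}(\mathbf w'))\le1-\alpha\text{ for all }\mathbf A\in\mathcal A\big\}.$$

Unlike problem (18) of Ahn et al., these problems count existing capital and allow any bank to be recapitalized.

**Corollary 1.** *For every shock distribution, $\nu^{\rm fix}\le\nu^{\rm wc}\le K\nu^{\rm fix}$, with $K=2$ under (7) and $K=d+2$ under (8).*

For heavy-tailed shocks, the multiplier also bounds the ratio of probabilities. Following Resnick (2007), call an untruncated shock $\mathbf X\ge\mathbf 0$ *regularly varying* with index $\gamma>0$ and limit measure $\mu$ if

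$$\mathsf P(\mathbf X/m\in E)\big/\mathsf P(\|\mathbf X\|>m)\to\mu(E)<\infty\qquad(m\to\infty)$$

for all Borel sets $E$ bounded away from $\mathbf 0$ with $\mu(\partial E)=0$, where $\mu(tE)=t^{-\gamma}\mu(E)$ for $t>0$.

**Corollary 2.** *Let $\mathbf X$ be regularly varying with $\mu(\mathsf D_{\mathcal A}(\mathbf w))>0$.*

*(a) If $\kappa(\mathbf A)<\infty$, then*

$$1\le\lim_{m\to\infty}\frac{\mathsf P(\mathbf X/m\in\mathsf D_{\mathcal A}(\mathbf w))}{\mathsf P(\mathbf X/m\in\mathsf D_{\mathbf A}(\mathbf w))}\le\kappa(\mathbf A)^\gamma.$$

*(b) Assume link information with $\epsilon=0$, and suppose that $\mu$ is concentrated on the coordinate axes, as it is for independent shocks. If $\mathbf A$ is aligned with $\bar{\mathbf u}$, the ratio in (a) tends to one.*

For the star of Theorem 1, the limiting ratio is at most $2^\gamma$, whatever the number of banks and the dependence among shocks. Part (b) reflects the fact that the obstruction in Theorem 5 needs simultaneous shocks to many banks.

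## 6. A Numerical Illustration

The multiplier is close to one when the targets are large relative to the two banks at the center of the star. Assume (7) with $\mathcal R=\mathcal T^{\rm c}$ and $l_{jk}=0$ for $j,k\in\mathcal R$. For $i\in\mathcal T$, let $\boldsymbol\zeta^i$ be the unique solution of the contraction equation

$$\zeta^i_j=\theta\Big(l_{ji}+\tilde\beta_j\max_{k\in\mathcal R\setminus\{j\}}\zeta^i_k\Big),\qquad j\in\mathcal R.$$

**Proposition 1.** *In this setting, suppose that distinct $p,q\in\mathcal R$ satisfy $\zeta^i_p\ge\zeta^i_q\ge\zeta^i_k$ for all $i\in\mathcal T$ and $k\in\mathcal R\setminus\{p,q\}$. (Such a pair always exists for a single target.) Then*

$$\kappa(\mathbf A^{pq})\le1+\max_{i\in\mathcal T}\frac{\zeta^i_pw_p+\zeta^i_qw_q}{w_i}.$$

We apply this to the eleven German banks in Ahn et al. (2023), with $\eta=0$ and the reporting targets DE017 and DE018. The inputs come from their Tables 2, EC.2, and EC.4. No simulation is needed, since $\zeta^i_p=(l_{pi}+\tilde\beta_pl_{qi})/(1-\tilde\beta_p\tilde\beta_q)$ and $\zeta^i_j=l_{ji}+\tilde\beta_j\zeta^i_p$ for $j\ne p$.

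**Table 1.** Quantities in Proposition 1 for the German banks.

| Network behind the reports | $p,\ q$ | Target $i$ | $\zeta^i_p$ | $\zeta^i_q$ | Next largest | $(\zeta^i_pw_p+\zeta^i_qw_q)/w_i$ |
|---|---|---|---|---|---|---|
| Complete | DE020, DE019 | DE017 | 0.0444 | 0.0360 | 0.0328 | 0.0224 |
| | | DE018 | 0.0474 | 0.0383 | 0.0349 | 0.0270 |
| Core-periphery | DE022, DE028 | DE017 | 0.0459 | 0.0457 | 0.0410 | 0.0111 |
| | | DE018 | 0.0487 | 0.0485 | 0.0435 | 0.0133 |

The multipliers are at most 1.028 and 1.014. In both cases, one star with a 3% reduction in net worth captures every shock in the worst-case default region. For the ring-like data, the two targets rank the banks differently and Proposition 1 does not apply, although Theorem 1 does.

## 7. Conclusion

The worst-case default region is a union over many networks, and its probability can far exceed the default probability of each of them. When banks report their exposures in full or not at all, a single star nevertheless reproduces the region up to a factor 2 in capital. Each further disclosed liability per bank raises the optimal constant by one. Link information admits no constant bound.

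We leave three questions open. The first is whether the logarithm in Theorem 4 is necessary. The second is the largest multiplier over all sets of the form (2), for which our bounds have orders $\sqrt n$ and $n$. The third is whether Theorem 5 has an analogue for independent shocks.

---

# Supplement

## Appendix EC.1: Proofs

### EC.1.1. Proofs of Lemmas 1–3

*Proof of Lemma 1.* By (1), $\mathbf x-\mathbf w\le\mathbf s/\theta-\mathbf A^\top\mathbf s$, with equality on $\mathcal I=\{j\mid s_j>0\}$. Hence, for $\mathbf u\ge\mathbf 0$,

$$\theta\,\mathbf u^\top(\mathbf x-\mathbf w)\le\sum_js_j\big(u_j-\theta(\mathbf A\mathbf u)_j\big), \tag{EC.1}$$

with equality if $\mathbf u$ vanishes outside $\mathcal I$. If no target defaults, the right-hand side is nonpositive for every $\mathbf u\in\mathsf U_{\mathbf A}$.

If a target $i$ defaults, set $\mathbf u_{\mathcal I}=(\mathbf I-\theta\mathbf A_{\mathcal I})^{-1}\mathbf e^i_{\mathcal I}$, and set $\mathbf u$ to zero elsewhere. The inverse is nonnegative because the row sums of $\theta\mathbf A$ are below one. For $j\in\mathcal I$, the difference $u_j-\theta(\mathbf A\mathbf u)_j$ equals one if $j=i$ and zero otherwise. Thus $\mathbf u\in\mathsf U_{\mathbf A}$, and equality in (EC.1) gives $\theta\,\mathbf u^\top(\mathbf x-\mathbf w)=s_i>0$. □

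*Proof of Lemma 2.* Since shocks are nonnegative, the stated domination gives $\bar\rho\le K\rho_{\mathbf A}$.

Conversely, suppose that domination fails for some $\mathbf u\in\mathsf U$, which we scale to cost one. The set $\mathsf V=\{\mathbf v\in\mathsf U_{\mathbf A}\mid\mathbf w^\top\mathbf v\le K\}$ is compact and convex, and $\mathbf u$ lies outside the closed convex set $\mathsf V-\mathbb R^n_+$. A strictly separating vector $\mathbf x$ must be nonnegative, and it satisfies

$$\bar\rho(\mathbf x)\ge\mathbf u^\top\mathbf x>\max_{\mathbf v\in\mathsf V}\mathbf v^\top\mathbf x=K\rho_{\mathbf A}(\mathbf x).\qquad\square$$

*Proof of Lemma 3.* Let $\mathbf u\in\mathsf U$ have cost one, and put $\mathbf v=\mathbf u\vee\mathbf g$. Its cost is at most $1+\mathbf w^\top\mathbf g$, so by Lemma 2 it is enough to show that $\mathbf v\in\mathsf U_{\mathbf A}$.

Fix $j\notin\mathcal T$. We have $g_j\le\theta(\mathbf A\mathbf g)_j\le\theta(\mathbf A\mathbf v)_j$, and we need the same bound for $u_j$. If $\tilde\beta_j=0$, then $u_j\le\theta(\mathbf L\mathbf u)_j\le\theta(\mathbf A\mathbf v)_j$. In case (i), (6) gives $u_j\le g_j$. In case (ii), (6) gives $\max_{k\in\mathcal N_j}u_k\le g_h\le v_h$, so by (5),

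$$u_j\le\theta\big((\mathbf L\mathbf v)_j+\tilde\beta_jv_h\big)=\theta(\mathbf A\mathbf v)_j.\qquad\square$$

### EC.1.2. Proof of Theorem 1

Let $M=\max_{k\in\mathcal R}\bar u_k$, attained at $p'$. Choose $\mathbf g'\in\mathsf U$ of cost at most one with $g'_{p'}=M$. By (6), $p'$ maximizes $\mathbf g'$ on $\mathcal R$. Let $q'$ maximize $\mathbf g'$ on $\mathcal R\setminus\{p'\}$. Then $\mathbf A^{p'q'}$ is aligned with $\mathbf g'$, so $\rho_{\mathbf A^{p'q'}}(\mathbf e^{p'})\ge M$.

By the choice of $(p,q)$, there is therefore $\mathbf g\in\mathsf U_{\mathbf A^{pq}}$ of cost at most one with $g_p\ge M$. Bank $p$ satisfies condition (i) of Lemma 3, and every other bank in $\mathcal R$ satisfies condition (ii) with $h=p$. Banks outside $\mathcal R$ have no remainder. Hence $\kappa(\mathbf A^{pq})\le2$. □

### EC.1.3. Proof of Theorem 2

For each $h\in\mathcal H$, choose $\mathbf u^h\in\mathsf U$ of cost at most one with $u^h_h=\bar u_h$. Put $\mathbf g=\bigvee_{h\in\mathcal H}\mathbf u^h\in\mathsf U$. Then $\mathbf w^\top\mathbf g\le|\mathcal H|$, and $\mathbf g\le\bar{\mathbf u}$ with equality on $\mathcal H$.

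Let $j\notin\mathcal H\cup\mathcal T$ have $\tilde\beta_j>0$. A most potent bank of $\mathcal N_j$ that lies in $\mathcal H$ also maximizes $\mathbf g$ over $\mathcal N_j$. Place the remainder of $j$ on that bank, and complete $\mathbf A$ so that it is aligned with $\mathbf g$. Banks in $\mathcal H$ satisfy condition (i) of Lemma 3, and the other relevant banks satisfy (ii). Thus $\kappa(\mathbf A)\le|\mathcal H|+1$.

For (a), let $\mathcal H$ consist of $d+1$ most potent banks of $\mathcal R$, or of all of $\mathcal R$ if it has fewer. For $j\in\mathcal R\setminus\mathcal H$, the set $\mathcal N_j$ omits at most $d$ members of $\mathcal H$. It therefore meets $\mathcal H$, and the most potent bank of $\mathcal N_j\cap\mathcal H$ is most potent in $\mathcal N_j$. For (b) take $\mathcal H=\mathcal C$, and for (c) take $\mathcal H=\mathcal T^{\rm c}$. □

### EC.1.4. Proof of Theorem 3

We build examples with many targets and then reduce them to one.

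**Lemma EC.1.** *Consider a system with $\eta=0$ and $\mathbf w=\mathbf 1$ whose targets have no interbank liabilities, and let $0<b<1$. Add a bank $0$ with net worth $b^2$ and no interbank liabilities. Let it be known that $a_{i0}=b$ for each former target $i$ and that $a_{j0}=0$ for all other banks. Make bank $0$ the only target. Then the severities $\rho'$ of the new system satisfy, for shocks that vanish at bank $0$,*

$$\rho_{\mathbf A}(\mathbf x)/(1+b)\le\rho'_{\mathbf A}(\mathbf x)\le\rho_{\mathbf A}(\mathbf x).$$

*The same holds for $\bar\rho$, and the new multiplier is at least $\kappa^*/(1+b)$.*

*Proof.* A pair $(\mathbf u,u_0)$ is a certificate in the new system exactly when $\mathbf u\in\mathsf U_{\mathbf A}$ and $u_0\ge\max_{i\in\mathcal T}u_i/b$. The smallest such $u_0$ adds $b\max_{i\in\mathcal T}u_i\le b\,\mathbf 1^\top\mathbf u$ to the cost. This proves the inequalities. If $\bar\rho'\le K\rho'_{\mathbf A}$, they give $\bar\rho\le(1+b)K\rho_{\mathbf A}$. □

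In each use of this lemma, $b$ can be taken so small that all admissible matrices have column sums at most $1/2$. Giving all banks the same, sufficiently large total liabilities then makes each bank's external assets exceed both its net worth and its largest shock. The examples thus come from valid balance sheets.

*Part (a).* Choose $z\in(1/2,1/K)$ and put $c=1/(Kz)-1\in(0,1)$. Choose $m$ with $(1-c\varepsilon)^m\le\varepsilon$, and then $b\in(0,1)$ with $(1+b)^2<2z$.

Take targets $1,\dots,m$ with no interbank liabilities, and one debtor $f$ with $\beta_f=b$. Nothing else is disclosed, and $\mathbf w=\mathbf 1$. Let $X_f=z/b$. Independently for $k=1,\dots,m$, let $X_k=z$ with probability $c\varepsilon$ and $X_k=0$ otherwise.

With probability at least $1-\varepsilon$, some $X_k$ equals $z$. The certificate $\mathbf e^k+b\mathbf e^f\in\mathsf U$ then gives $\bar\rho(\mathbf X)\ge2z/(1+b)>1+b$.

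Now fix $\mathbf A$ and write $a_{fk}=b\phi_k$, where $\sum_k\phi_k=1$. Each $\mathbf u\in\mathsf U_{\mathbf A}$ has $u_f\le b\sum_k\phi_ku_k$, so

$$\rho_{\mathbf A}(\mathbf X)\le\max_{k\le m}\,(X_k+z\phi_k).$$

This exceeds $1/K=z(1+c)$ only if $X_k=z$ for some $k$ with $\phi_k>c$. There are fewer than $1/c$ such indices, so the probability is at most $\varepsilon$. Lemma EC.1 converts this into the required system.

*Part (b).* The upper bound is Theorem 2(a). For the lower bound, take $m>d$ targets with no interbank liabilities. Add a debtor $F$ with $\beta_F=b$ for each $d$-element subset $F$ of the targets. Debtor $F$ discloses only that $a_{Fk}=0$ for $k\in F$. Let $\mathbf w=\mathbf 1$ and $N=\binom md$, and take $b$ so small that

$$b(d+2)(1+bN)<1-d/m.$$

For each target $k$, the vector $\mathbf u^k=\mathbf e^k+b\sum_{F\not\ni k}\mathbf e^F$ lies in $\mathsf U$ and costs at most $1+bN$. Suppose that $\kappa(\mathbf A)\le K\le d+2$, and put $K'=K(1+bN)$. By Lemma 2, each $\mathbf u^k$ is dominated by a member of $\mathsf U_{\mathbf A}$ of cost at most $K'$. Their average $\mathbf v$ lies in $\mathsf U_{\mathbf A}$ and satisfies

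$$\mathbf 1^\top\mathbf v\le K',\qquad v_k\ge1/m\ \text{ for each target }k,\qquad v_F\ge b(1-d/m)\ \text{ for each debtor }F.$$

Every entry of $\mathbf v$ is at most $K'$, so every debtor's entry is at most $bK'<1-d/m$. The constraint $v_F\le b\max_{k\in\mathcal N_F}v_k$ therefore forces $v_k\ge1-d/m$ for some *target* $k\notin F$. This holds for every $d$-element set $F$, so at least $d+1$ targets have $v_k\ge1-d/m$. Consequently,

$$K(1+bN)\ge(d+1)\Big(1-\frac dm\Big)+\frac{m-d-1}m=d+2-\frac{(d+1)^2}m.$$

Apply Lemma EC.1, let $b\to0$, and then let $m\to\infty$. □

### EC.1.5. Proof of Theorem 4

Steps 1–4 treat $\epsilon=0$. With $b_j=\theta\beta_j<1$, the constraints of $\mathsf U$ read $u_j\le b_j\max_{k\in\mathcal N_j}u_k$ for $j\notin\mathcal T$.

Let $\mathcal V=\{j\mid\bar u_j>0\}$. All certificates vanish outside $\mathcal V$. For $j\in\mathcal V$, let $t_j=1/\bar u_j$, which is the least cost of a certificate with $u_j\ge1$. Each target $i$ lies in $\mathcal V$ and has $t_i=w_i$. Each $j\in\mathcal V\setminus\mathcal T$ has $b_j>0$ and $\mathcal N_j\cap\mathcal V\ne\emptyset$.

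**Step 1: Cheapest paths.** We claim that

$$t_j=w_j+\min_{k\in\mathcal N_j\cap\mathcal V}t_k/b_j,\qquad j\in\mathcal V\setminus\mathcal T. \tag{EC.2}$$

For $k\in\mathcal N_j\cap\mathcal V$, take $\mathbf u\in\mathsf U$ with $u_k=1/b_j$ and cost $t_k/b_j$. Then $\mathbf u\vee\mathbf e^j\in\mathsf U$, which proves "$\le$".

For "$\ge$", take $\mathbf u\in\mathsf U$ with $u_j=1$ and cost $t_j$. Some $k\in\mathcal N_j$ has $u_k\ge1/b_j>1$. Set to zero all entries of $\mathbf u$ that are at most one. The result remains in $\mathsf U$, because the constraint of each surviving nontarget is met by a larger entry. Its cost is at most $t_j-w_j$ and at least $t_k/b_j$.

Let $\tau(j)$ attain the minimum in (EC.2), so that $t_{\tau(j)}<t_j$. Define recursively $\boldsymbol\pi^i=\mathbf e^i$ for $i\in\mathcal T$ and $\boldsymbol\pi^j=\mathbf e^j+\boldsymbol\pi^{\tau(j)}/b_j$ for $j\in\mathcal V\setminus\mathcal T$. For every $k\in\mathcal V$,

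$$\pi^k_k=1,\qquad\mathbf w^\top\boldsymbol\pi^k=t_k,\qquad\pi^k_j\le b_j\pi^k_{\tau(j)}\ \text{ for all }j\in\mathcal V\setminus\mathcal T. \tag{EC.3}$$

In particular, $\boldsymbol\pi^k\in\mathsf U$.

**Step 2: A shared certificate.** Fix $\lambda>0$. Choose $\mathbf g\in\mathsf U$ to maximize

$$|\{j\in\mathcal V\mid g_jt_j\ge1\}|-\lambda\,\mathbf w^\top\mathbf g.$$

The objective is upper semicontinuous, vanishes at $\mathbf 0$, and is negative when the cost exceeds $n/\lambda$. Hence a maximizer exists, and its cost $W$ is at most $n/\lambda$. For $\omega>0$, write $\mathcal C_\omega=\{j\in\mathcal V\mid g_jt_j\ge\omega\}$.

Let $\mathbf u\in\mathsf U$ have cost one. List the numbers $u_kt_k$, $k\in\mathcal V\setminus\mathcal C_1$, as $z_1\ge z_2\ge\cdots$. If $z_m>0$, replacing $\mathbf g$ by $\mathbf g\vee(\mathbf u/z_m)\in\mathsf U$ raises the count by at least $m$ and the cost by at most $1/z_m$. Optimality gives $z_m\le\lambda/m$. Therefore

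$$\sum_{k\in\mathcal V\setminus\mathcal C_1}u_kt_k\le\lambda(1+\ln n). \tag{EC.4}$$

**Step 3: A boundary with few exits.** For $j\notin\mathcal T$ with $g_j>0$, let $\sigma(j)$ maximize $\mathbf g$ over $\mathcal N_j$. Then $g_j\le b_jg_{\sigma(j)}$, so $\sigma(j)\in\mathcal V$, and (EC.2) gives

$$g_jt_j-g_{\sigma(j)}t_{\sigma(j)}\le g_jw_j.$$

Let $\mathcal E_\omega=\{\sigma(j)\mid j\in\mathcal C_\omega\setminus\mathcal T\}\setminus\mathcal C_\omega$. Bank $j$ contributes an element to $\mathcal E_\omega$ only when $g_{\sigma(j)}t_{\sigma(j)}<\omega\le g_jt_j$. This interval has length at most $g_jw_j$, so

$$\int_{1/2}^1|\mathcal E_\omega|\,d\omega\le W.$$

Fix $\omega\in[1/2,1]$ with $|\mathcal E_\omega|\le2W$. Put $\mathcal C=\mathcal C_\omega\supset\mathcal C_1$, $\mathcal E=\mathcal E_\omega$, and $\mathbf h=\mathbf g/\omega$. Then $\mathbf h$ costs at most $2W$, and

$$h_j\ge\bar u_j\ \text{ for }j\in\mathcal C,\qquad h_j\le\bar u_j\ \text{ for }j\notin\mathcal C. \tag{EC.5}$$

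**Step 4: The network.** For $j\in\mathcal V\setminus\mathcal T$, set $f(j)=\sigma(j)$ if $j\in\mathcal C$ and $f(j)=\tau(j)$ otherwise. Let $a_{j,f(j)}=\beta_j$, and choose the other rows of $\mathbf A\in\mathcal A$ arbitrarily.

Let $\mathbf u\in\mathsf U$ have cost one. For $k\in\mathcal V\setminus\mathcal C$, put $y_k=\bar u_k$ if $k\in\mathcal E$ and $y_k=u_k$ otherwise. Let $\mathbf h^{\mathcal C}$ equal $\mathbf h$ on $\mathcal C$ and zero elsewhere, and define

$$\mathbf v=\mathbf h^{\mathcal C}\vee\bigvee_{k\in\mathcal V\setminus\mathcal C}y_k\boldsymbol\pi^k.$$

By (6) and (EC.5), $\mathbf v\ge\mathbf u$. Each $y_k\boldsymbol\pi^k$ is a certificate of cost $y_kt_k\le1$, so it is bounded by $\bar{\mathbf u}$. Hence $\mathbf v=\mathbf h$ on $\mathcal C$. We now check that

$$v_j\le b_jv_{f(j)},\qquad j\in\mathcal V\setminus\mathcal T. \tag{EC.6}$$

If $j\in\mathcal C$, then $v_j=h_j\le b_jh_{\sigma(j)}$. Either $\sigma(j)\in\mathcal C$ and $h_{\sigma(j)}=v_{\sigma(j)}$, or $\sigma(j)\in\mathcal E$ and $h_{\sigma(j)}\le\bar u_{\sigma(j)}=y_{\sigma(j)}\le v_{\sigma(j)}$.

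If $j\notin\mathcal C$, then $v_j=y_k\pi^k_j$ for some $k$, and (EC.3) gives $v_j\le b_jy_k\pi^k_{\tau(j)}\le b_jv_{\tau(j)}$.

Since $\mathbf v$ vanishes outside $\mathcal V$, (EC.6) shows that $\mathbf v\in\mathsf U_{\mathbf A}$. By (EC.4), its cost is at most

$$2W+|\mathcal E|+\sum_{k\in\mathcal V\setminus\mathcal C}u_kt_k\le\frac{4n}\lambda+\lambda(1+\ln n).$$

Taking $\lambda=2\sqrt{n/(1+\ln n)}$ and applying Lemma 2 gives $\kappa(\mathbf A)\le4\sqrt{n(1+\ln n)}$.

**Step 5: A positive minimum link size.** Let $\epsilon>0$, and keep the map $f$ constructed for $\epsilon=0$. Let $\mathbf A\in\mathcal A$ place the remainder of each $j\in\mathcal V\setminus\mathcal T$ on $f(j)$, so that $a_{j,f(j)}\ge(1-\xi)\beta_j$.

A certificate $\mathbf u$ of cost one for $\epsilon>0$ is also a certificate for $\epsilon=0$. Let $\mathbf v$ be the vector that Step 4 assigns to it. If $v_j>0$, then by (EC.6) the entries of $\mathbf v$ strictly increase along $j,f(j),f(f(j)),\dots$. This sequence therefore first reaches $\mathcal T$ after some number $m_j<n$ of steps.

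Set $v'_j=(1-\xi)^{m_j-n}v_j$ when $v_j>0$, and $v'_j=0$ otherwise. For a nontarget $j$ with $v_j>0$, we have $m_{f(j)}=m_j-1$, and so

$$v'_j\le(1-\xi)b_jv'_{f(j)}\le\theta(\mathbf A\mathbf v')_j.$$

Thus $\mathbf v'\in\mathsf U_{\mathbf A}$ and $\mathbf u\le\mathbf v'\le(1-\xi)^{-n}\mathbf v$. Lemma 2 gives the stated bound. The last assertion follows from $(1-\xi)^n\ge1-n\xi$. □

### EC.1.6. Proof of Theorem 5

A projective plane of order $r$ has $r^2+r+1$ points and equally many lines. Each line contains $r+1$ points, each point lies on $r+1$ lines, and two distinct lines share exactly one point.

Take a target with no interbank liabilities for each line $\ell$. Take a debtor for each point $j$, with $\beta_j=b$ and links to the lines through $j$. Let $\eta=0$ and $\mathbf w=\mathbf 1$. Put $\Lambda=\sqrt{n/2}$, which is less than $r+1$, and choose $b\in(0,1)$ with

$$(1+b)\big(1+b(r+1)\big)\Lambda<r+1.$$

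The shock $\mathbf X$ picks a line $\ell$ uniformly at random. It equals $1/(b\Lambda)$ at the points of $\ell$ and zero at all other banks.

For $\epsilon\le b/(r+1)$, the vector $\mathbf e^\ell+(b-r\epsilon)\sum_{j\in\ell}\mathbf e^j$ lies in $\mathsf U$. Hence, for all sufficiently small $\epsilon$ and every line $\ell$,

$$\bar\rho(\mathbf X)\ge\frac{(1-r\epsilon/b)(r+1)}{\Lambda\,(1+b(r+1))}>1+b.$$

Now fix $\mathbf A$. Write $a_{j\ell}=b\phi_{j\ell}$ and $y_\ell=\sum_{j\in\ell}\phi_{j\ell}$. The shares of each point sum to one, so the average of $y_\ell$ over the lines is one. Using the debtors' constraints and the fact that another line meets $\ell$ in one point, we obtain

$$\rho_{\mathbf A}(\mathbf X)\le\frac1\Lambda\max_{\ell'}\sum_{j\in\ell}\phi_{j\ell'}\le\frac{\max\{1,y_\ell\}}\Lambda.$$

For $K<\Lambda$, the event $\rho_{\mathbf A}(\mathbf X)>1/K$ therefore requires $y_\ell>\Lambda/K$. By Markov's inequality, this has probability at most $K/\Lambda$.

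Finally, apply Lemma EC.1. The new system has $n$ banks. Its uncertainty set is again given by link information, because each former target has the single creditor $0$. □

### EC.1.7. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The first inequality follows from $\mathsf D_{\mathbf A}\subset\mathsf D_{\mathcal A}$. Let $\mathbf w'$ be feasible for $\nu^{\rm fix}$. Applying Theorem 1 or Theorem 2(a) with net worth $K\mathbf w'$ gives $\mathbf A\in\mathcal A$ such that $\mathsf D_{\mathcal A}(K\mathbf w')\subset\mathsf D_{\mathbf A}(\mathbf w')$. Hence $K\mathbf w'$ is feasible for $\nu^{\rm wc}$. □

*Proof of Corollary 2.* The functions $\bar\rho$ and $\rho_{\mathbf A}$ are continuous and positively homogeneous. The sets $\{\bar\rho>1\}$ and $\{\rho_{\mathbf A}>1\}$ are thus bounded away from $\mathbf 0$. Their boundaries lie in level sets, which are $\mu$-null by the scaling property. The ratio therefore tends to $\mu\{\bar\rho>1\}/\mu\{\rho_{\mathbf A}>1\}$ whenever the denominator is positive. Part (a) follows from

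$$\{\rho_{\mathbf A}>1\}\subset\{\bar\rho>1\}\subset\kappa(\mathbf A)^{-1}\{\rho_{\mathbf A}>1\}.$$

For (b), a network aligned with $\bar{\mathbf u}$ sends the liabilities of each $j\in\mathcal V\setminus\mathcal T$ to a minimizer $\tau(j)$ in (EC.2). By (EC.3), $\boldsymbol\pi^k\in\mathsf U_{\mathbf A}$ for every $k\in\mathcal V$. Hence $\rho_{\mathbf A}(\mathbf e^k)=\bar\rho(\mathbf e^k)$ for all $k$, both being zero outside $\mathcal V$. The two default regions agree on the axes and so have the same measure. □

### EC.1.8. Proof of Proposition 1

Let $\mathbf u\in\mathsf U$ and put $\mathbf z=\sum_{i\in\mathcal T}u_i\boldsymbol\zeta^i$. For every $i$, the maximum of $\boldsymbol\zeta^i$ over $\mathcal R\setminus\{j\}$ is attained at $p$ if $j\ne p$, and at $q$ if $j=p$. Hence $\mathbf z$ is the fixed point of the monotone $\ell_\infty$-contraction $G$ given by

$$G(\mathbf y)_j=\theta\Big(\sum_{i\in\mathcal T}l_{ji}u_i+\tilde\beta_j\max_{k\in\mathcal R\setminus\{j\}}y_k\Big),\qquad j\in\mathcal R.$$

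By (5), $\mathbf u_{\mathcal R}\le G(\mathbf u_{\mathcal R})$, and iterating $G$ gives $\mathbf u_{\mathcal R}\le\mathbf z$.

Obtain $\mathbf v$ from $\mathbf u$ by raising $u_p$ and $u_q$ to $z_p$ and $z_q$. For each $j\in\mathcal R$, we have $v_j\le z_j=\theta(\mathbf A^{pq}\mathbf v)_j$, so $\mathbf v\in\mathsf U_{\mathbf A^{pq}}$. The added cost is at most

$$\sum_{i\in\mathcal T}u_i(\zeta^i_pw_p+\zeta^i_qw_q)\le\mathbf w^\top\mathbf u\;\max_{i\in\mathcal T}\frac{\zeta^i_pw_p+\zeta^i_qw_q}{w_i}.$$

Lemma 2 completes the proof. □
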